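# A short convergence proof for the averaged proximal reflected gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Li and Yang proved that the averaged proximal reflected gradient (aPRG) method solves monotone variational inequalities for every step size $\tau<1/L_F$. Their Lyapunov function has a negative term, so its descent and its nonnegativity need separate proofs. We prove the same theorem from a single lemma, using a Lyapunov function that is nonnegative by definition: two squared distances plus a Bregman distance. The lemma also gives the $O(1/N)$ ergodic rate with an explicit constant, and convergence at the endpoint $\tau=1/L_F$. For the adaptive version of aPRG, we show that retaining one square in the descent inequality reduces the analysis of the step sizes to a one-line observation.

## 1 Introduction

This paper concerns the monotone variational inequality (MVI) problem

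$$\text{find } x^*\in\mathbb R^q \ \text{ s.t. }\ g(x)-g(x^*)+\langle F(x^*),x-x^*\rangle\ge 0\quad \forall x\in\mathbb R^q, \tag{1}$$

under the following conditions:

- (C1) the set $\mathcal S$ of solutions is not empty;
- (C2) $g:\mathbb R^q\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous;
- (C3) $F:\operatorname{dom}g\to\mathbb R^q$ is monotone, and Lipschitz continuous on bounded subsets of $\operatorname{dom}g$.

For fixed step sizes, $F$ is assumed to have a global Lipschitz constant $L_F>0$. This is the setting of [3]. It includes convex-concave saddle point problems and, when $g$ is the indicator $\iota_C$ of a closed convex set, classical variational inequalities.

### 1.1 Related methods

The forward-backward iteration can diverge on (1), and several corrections are known. Tseng's method [11] adds a second forward step. The forward-reflected-backward (FRB) method of Malitsky and Tam [7],

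$$y_{n+1}=\operatorname{Prox}_{\tau g}\big(y_n-\tau(2F(y_n)-F(y_{n-1}))\big),$$

reuses an old value of $F$ and converges for $\tau<1/(2L_F)$. Malitsky's reflected gradient method [5] evaluates $F$ at a reflected point. His golden ratio algorithm (GRAAL) [6] steps from a running average:

$$x_n=\tfrac{\psi-1}{\psi}\,y_n+\tfrac1\psi\,x_{n-1},\qquad y_{n+1}=\operatorname{Prox}_{\tau g}\big(x_n-\tau F(y_n)\big).$$

The analysis in [6] covers $1<\psi\le(1+\sqrt5)/2$, whereas aPRG is the case $\psi=2$.

For $\psi=2$ and $g=\iota_C$, Alacaoglu, Böhm and Malitsky [1, Theorem 1 and Corollary 2] proved convergence for $\tau<1/L_F$, bounding the iterates by induction. Chang, Li and Yang [3, Theorem 3.1] obtained this range for general $g$. They also introduced an adaptive step size rule [3, Section 4]. More recently, Soe, Tam and Vetrivel [10, Theorem 2.3] treated all $\psi\in(1,3)$ with a nonnegative Lyapunov function, but at $\psi=2$ their condition is $\tau<2/(3L_F)$. As far as we know, [3] contains the only previous proof for general $g$ and the full range $\tau<1/L_F$.

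### 1.2 Motivation and Contributions

The proofs in [1, 3, 10] all start from the GRAAL estimate of [6], which tracks the distance from the average $x_n$ to a solution. In [3] this leads to the function

$$2\|x_n-x\|^2+\tau L_F\|y_n-y_{n-1}\|^2-2\|x_n-y_n\|^2 .$$

Its descent [3, Lemma 3.2] is useful only once it is known to be bounded below. That takes a second argument [3, Lemma 3.3], which again invokes the proximal inequality, monotonicity, Lipschitz continuity and Young's inequality.

We avoid the negative term by eliminating $x_n$ and working with the proximal points $y_n$. The contributions are as follows.

- (i) We prove [3, Theorem 3.1] from one lemma, which adds three one-line estimates. It needs no separate lower bound and no Young's inequality. The complete proof consists of Lemma 3.1 and Theorem 3.1, together with the elementary facts in Section 2.
- (ii) The same lemma gives an explicit ergodic rate (Corollary 3.1) and convergence for $\tau=1/L_F$ (Proposition 3.1). The convergence theorems of [1, 3] exclude this value.
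- (iii) We prove the adaptive convergence theorem of [3] without its lemma on sums and subsequences of step sizes [3, Lemma 4.2]. The lower bound on $\tau_0$ used in that lemma is not needed.

### 1.3 Organization

Section 2 lists the elementary facts we use. Section 3 treats fixed step sizes and Section 4 treats adaptive ones. Section 5 concludes.

## 2 Assumptions and Preliminaries

We write $\partial g$ for the convex subdifferential and $\operatorname{Prox}_{\tau g}(w)$ for the minimizer of $g+\frac1{2\tau}\|\cdot-w\|^2$. As in [6], for $x,y\in\operatorname{dom}g$ we put

$$\Psi(x,y):=\langle F(x),y-x\rangle+g(y)-g(x).$$

This function is convex in $y$, and it is nonnegative when $x\in\mathcal S$.

**Fact 2.1.** $y=\operatorname{Prox}_{\tau g}(w)$ if and only if $w=y+\tau\xi$ for some $\xi\in\partial g(y)$.

**Fact 2.2.** Let $a_n,b_n\ge0$.

- (i) If $a_{n+1}+b_n\le a_n$ for all $n$, then $b_n\to0$.
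- (ii) If $2a_{n+1}\le a_n+b_n$ for all $n$ and $b_n\to0$, then $a_n\to0$.

Part (i) follows by summation. For (ii), if $b_n\le\varepsilon$ for $n\ge m$, then $a_n\le2^{m-n}a_m+\varepsilon$ for $n\ge m$.

**Fact 2.3.** For all $a,b,c,x\in\mathbb R^q$,

$$2\langle a-b,c-x\rangle=\|a-x\|^2-\|b-x\|^2+\|b-c\|^2-\|a-c\|^2. \tag{2}$$

**Fact 2.4.** If $y_k\to x^*$, $\xi_k\in\partial g(y_k)$ and $\xi_k+F(y_k)\to0$, then $x^*\in\mathcal S$.

This is the usual closedness argument (compare the proof of [10, Theorem 2.3]). By (C3), $F(y_k)$ is a Cauchy sequence, with some limit $w$. Letting $k\to\infty$ in $g(x)\ge g(y_k)+\langle\xi_k,x-y_k\rangle$ gives $g(x)\ge g(x^*)-\langle w,x-x^*\rangle$ for all $x$. Hence $x^*\in\operatorname{dom}g$, so $w=F(x^*)$ and (1) holds.

The algorithms below evaluate $F$ at the starting point $x_0$. If $x_0\notin\operatorname{dom}g$, then $F(x_0)$ may be any vector, since no property of $F$ at such a point is used.

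## 3 Averaged proximal reflected gradient method

**Algorithm 3.1** (aPRG [3]).

- *Step 0.* Take $\tau>0$ and $x_{-1}=x_0\in\mathbb R^q$.
- *Step 1.* For $n=0,1,\dots$, compute
$$x_{n+1}=\tfrac12x_n+\tfrac12\operatorname{Prox}_{\tau g}\big(x_n-\tau F(2x_n-x_{n-1})\big).$$

### 3.1 Basic properties of the iterates

Put $y_n:=2x_n-x_{n-1}$, so that $y_{n+1}=\operatorname{Prox}_{\tau g}(x_n-\tau F(y_n))$. By Fact 2.1,

$$x_n=y_{n+1}+\tau F(y_n)+\tau\xi_{n+1},\qquad \xi_{n+1}\in\partial g(y_{n+1}),\qquad n\ge0. \tag{3}$$

For $n\ge1$, define the residual $v_n$ and the corrected point $z_n$ by

$$v_n:=\xi_n+F(y_n),\qquad z_n:=y_n-\tau\big(F(y_n)-F(y_{n-1})\big).$$

Then (3) can also be written as

$$x_n=z_{n+1}+\tau v_{n+1}. \tag{4}$$

For $x\in\operatorname{dom}g$, let

$$D_n(x):=g(x)-g(y_n)-\langle\xi_n,x-y_n\rangle\ge0$$

be the Bregman distance generated by $g$. Monotonicity of $F$ gives

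$$\langle v_n,y_n-x\rangle\ \ge\ \langle\xi_n+F(x),y_n-x\rangle\ =\ D_n(x)+\Psi(x,y_n). \tag{5}$$

Our Lyapunov function is

$$V_n(x):=\|y_n-x\|^2+\|z_n-x\|^2+2\tau D_n(x).$$

**Lemma 3.1.** For all $x\in\operatorname{dom}g$ and $n\ge1$,

$$V_{n+1}(x)+2\tau\langle v_{n+1},y_{n+1}-x\rangle+(1-\tau^2L_F^2)\|y_{n+1}-y_n\|^2+\|y_{n+1}-z_n\|^2\le V_n(x). \tag{6}$$

*Proof.* By (4) and (3), respectively,

$$x_n-y_n=(z_{n+1}-y_n)+\tau v_{n+1},\qquad x_n-x_{n-1}=(y_{n+1}-z_n)+\tau(\xi_{n+1}-\xi_n).$$

The left-hand sides add up to zero by the definition of $y_n$. Therefore

$$(z_{n+1}-y_n)+(y_{n+1}-z_n)+\tau(\xi_{n+1}-\xi_n)+\tau v_{n+1}=0. \tag{7}$$

Take the inner product of (7) with $2(y_{n+1}-x)$. The first three terms satisfy

$$\begin{aligned}
2\langle z_{n+1}-y_n,\,y_{n+1}-x\rangle&\ge\|z_{n+1}-x\|^2-\|y_n-x\|^2+(1-\tau^2L_F^2)\|y_{n+1}-y_n\|^2,\\
2\langle y_{n+1}-z_n,\,y_{n+1}-x\rangle&=\|y_{n+1}-x\|^2-\|z_n-x\|^2+\|y_{n+1}-z_n\|^2,\\
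2\tau\langle\xi_{n+1}-\xi_n,\,y_{n+1}-x\rangle&\ge2\tau D_{n+1}(x)-2\tau D_n(x).
\end{aligned}$$

The first line is (2) combined with $\|z_{n+1}-y_{n+1}\|\le\tau L_F\|y_{n+1}-y_n\|$. The second is (2). The third reduces, after cancellation, to the subgradient inequality $g(y_{n+1})\ge g(y_n)+\langle\xi_n,y_{n+1}-y_n\rangle$. Adding the three lines gives (6). $\square$

**Remark 3.1** (Origin of the argument). Let $h:=\|\cdot\|^2+\tau g$ and $\eta_n:=2y_n+\tau\xi_n\in\partial h(y_n)$. Then (7) reads

$$\eta_{n+1}+\tau\xi_{n+1}=\eta_n-\tau\big(2F(y_n)-F(y_{n-1})\big).$$

Thus aPRG is an FRB iteration in the Bregman geometry of $h$. Since $h$ is $2$-strongly convex, this explains why the FRB bound $1/(2L_F)$ doubles. For $g=0$, the reduction to FRB appears in [1, Section 2.2], where it is noted that this equivalence does not settle the constrained case. The new step here is to put $g$ itself into the kernel $h$.

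The other ingredients are known:

- $V_n$ is modelled on the FRB energy of [7, Lemma 2.4].
- $z_n$ has the form of Tseng's correction [11], whose connection with FRB was observed in [2].
- The third estimate comes from the three-point identity of [4].

Operator extrapolation with nonsmooth Bregman kernels is studied in [12], and a different function-value term enters the FRB analysis of [9]. Our proofs do not rely on results from these papers.

### 3.2 Convergence results

**Theorem 3.1** ([3, Theorem 3.1]). If $0<\tau<1/L_F$, then the sequence $\{x_n\}$ of Algorithm 3.1 converges to a solution of (1).

*Proof.* Let $x\in\mathcal S$ be arbitrary. By (5), $\langle v_n,y_n-x\rangle\ge D_n(x)\ge0$. Hence (6) shows that $V_n(x)$ is nonincreasing, so $\{y_n\}$ is bounded, and Fact 2.2(i) gives

$$y_{n+1}-y_n\to0,\qquad D_n(x)\to0 .$$

Lipschitz continuity yields $z_n-y_n\to0$. Since

$$2(x_{n+1}-y_{n+1})=(x_n-y_n)-(y_{n+1}-y_n), \tag{8}$$

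Fact 2.2(ii) yields $x_n-y_n\to0$. Consequently $\tau v_{n+1}=x_n-z_{n+1}\to0$.

Choose a convergent subsequence $y_{n_k}\to x^*$. By Fact 2.4, $x^*\in\mathcal S$, so the above applies with $x=x^*$. All three terms of $V_{n_k}(x^*)$ tend to zero. As $V_n(x^*)$ is nonincreasing, $V_n(x^*)\to0$. Thus $y_n\to x^*$, and hence $x_n\to x^*$. $\square$

This completes the proof of the main theorem. Because $V_n(x)\ge0$ for every $x\in\operatorname{dom}g$, and not only for solutions, the ergodic rate follows by summation.

**Corollary 3.1.** Let $0<\tau\le1/L_F$ and $\hat y_N:=\frac1N\sum_{n=1}^Ny_n$. For all $x\in\operatorname{dom}g$ and $N\ge1$,

$$\Psi(x,\hat y_N)\le\frac{\|x_0-x\|^2+\|y_1-x\|^2+c_0}{2\tau N},\qquad c_0:=\|z_1-y_1\|^2-\|x_0-y_1\|^2 .$$

Moreover, $c_0\le0$ if $x_0\in\operatorname{dom}g$.

*Proof.* Sum (6) over $n=1,\dots,N-1$ and use (5), (4) and (2):

$$\begin{aligned}
2\tau\sum_{n=1}^N\Psi(x,y_n)&\le V_1(x)+2\tau\Psi(x,y_1)\\
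&\le\|y_1-x\|^2+\|z_1-x\|^2+2\langle x_0-z_1,y_1-x\rangle\\
&=\|x_0-x\|^2+\|y_1-x\|^2+c_0 .
\end{aligned}$$

Now apply Jensen's inequality. The last claim is the Lipschitz bound at $y_0=x_0$ and $y_1$. $\square$

In particular, for every bounded set $U\subseteq\operatorname{dom}g$, the restricted merit function $\sup_{x\in U}\Psi(x,\hat y_N)$ of [6, 8] is at most $O(1/N)$.

The last term on the left of (6) has not been used so far. It allows us to include the endpoint of the step size range.

**Proposition 3.1.** Theorem 3.1 also holds for $\tau=1/L_F$.

*Proof.* Let $x\in\mathcal S$ be arbitrary. By (5) and (6), $V_n(x)$ is nonincreasing, $\{y_n\}$ is bounded, and

$$y_{n+1}-z_n\to0,\qquad\langle v_n,y_n-x\rangle\to0,\qquad D_n(x)\to0. \tag{9}$$

By the definitions of $z_n$ and $v_n$, identity (7) can be rearranged as

$$y_n-y_{n+1}=(y_{n+1}-z_n)+2\tau(\xi_{n+1}-\xi_n)+\tau v_n .$$

Take the inner product with $2(y_n-x)$. The subgradient inequality at $y_{n+1}$ gives $\langle\xi_{n+1}-\xi_n,y_n-x\rangle\le D_{n+1}(x)-D_n(x)$. So by (2) and (9), there are $\varepsilon_n\to0$ such that

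$$\|y_n-x\|^2-\|y_{n+1}-x\|^2+\|y_{n+1}-y_n\|^2\le\varepsilon_n .$$

Since $\{y_n\}$ is bounded, summation gives $\sum_{n=1}^N\|y_{n+1}-y_n\|^2=o(N)$. By (8),

$$2\|x_{n+1}-y_{n+1}\|^2\le\|x_n-y_n\|^2+\|y_{n+1}-y_n\|^2,$$

so $\sum_{n=1}^N\|x_n-y_n\|^2=o(N)$ as well.

Hence $y_{n+1}-y_n$ and $x_n-y_n$ tend to zero along a common subsequence. So do $z_{n+1}-y_{n+1}$ and $\tau v_{n+1}=x_n-z_{n+1}$. Pass to a further subsequence along which $y_{n+1}\to x^*$. As in Theorem 3.1, $x^*\in\mathcal S$ and $V_n(x^*)\to0$, so the whole sequence $\{y_n\}$ converges to $x^*$. Finally, (8) and Fact 2.2(ii) give $x_n\to x^*$. $\square$

## 4 Adaptive step sizes for aPRG

In this section only (C1)–(C3) are assumed. We write

$$d_n:=y_n-y_{n-1},\qquad u_n:=x_n-y_n,\qquad L_n:=\frac{\|F(y_n)-F(y_{n-1})\|}{\|d_n\|},\qquad\delta_n:=\frac{\tau_n}{\tau_{n-1}},$$

with the convention $0/0=0$.

**Algorithm 4.1** (aPRG-adp [3]).

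- *Step 0.* Take $r\in(0,1]$, $\zeta\in(0,1)$, $\tau_{-1}=\tau_0>0$ and $y_0=x_0\in\mathbb R^q$. Put $y_1=\operatorname{Prox}_{\tau_0g}(x_0-\tau_0F(y_0))$ and $x_1=\frac12(x_0+y_1)$.
- *Step 1.* For $n=1,2,\dots$, compute
$$\tau_n=\frac{3(4-r)\tau_{n-1}}{8+3\tau_{n-1}\tau_{n-2}L_n^2/(r\zeta)}, \tag{10}$$
$$y_{n+1}=\operatorname{Prox}_{\tau_ng}\big(x_n-\tau_nF(y_n)\big),\qquad x_{n+1}=\tfrac12(x_n+y_{n+1}).$$

The choice of $x_1$ plays no role below. Let $\rho:=3(4-r)/8>1$. Rule (10) gives $0<\delta_n\le\rho$ and $\tau_n\tau_{n-2}L_n^2=\zeta r(4-r-\frac83\delta_n)$. Multiplying by $\delta_n\delta_{n-1}=\tau_n/\tau_{n-2}$, we obtain

$$\tau_n^2L_n^2=\big[\zeta r\delta_{n-1}\big]\cdot\big[(4-r-\tfrac83\delta_n)\delta_n\big], \tag{11}$$

where both brackets are nonnegative.

Here we keep the energy used in the proof of [3, Lemma 4.1],

$$W_n(x):=2\|x_n-x\|^2+r\delta_{n-1}\|d_n\|^2 .$$

The next lemma follows that proof, which in turn builds on [6]. The difference is that we complete a square and retain it.

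**Lemma 4.1.** For all $x\in\operatorname{dom}g$ and $n\ge2$,

$$W_{n+1}(x)+2\tau_n\Psi(x,y_n)+(1-\zeta)r\delta_{n-1}\|d_n\|^2+6\big\|u_{n+1}+\tfrac23\delta_nd_{n+1}\big\|^2\le W_n(x). \tag{12}$$

*Proof.* By Fact 2.1 and the averaging step, for $n\ge2$ there are $\xi_n\in\partial g(y_n)$ such that

$$\tau_{n-1}\big(\xi_n+F(y_{n-1})\big)=2u_n,\qquad u_{n+1}=x_n-x_{n+1},\qquad u_n=2u_{n+1}+d_{n+1}. \tag{13}$$

Monotonicity of $F$ and the subgradient inequalities at $y_n$ and $y_{n+1}$ give

$$\begin{aligned}
\Psi(x,y_n)&\le\langle F(y_n),y_n-x\rangle-\langle\xi_n,d_{n+1}\rangle+\langle\xi_{n+1},y_{n+1}-x\rangle\\
&=\langle\xi_{n+1}+F(y_n),y_{n+1}-x\rangle-\langle\xi_n+F(y_n),d_{n+1}\rangle .
\end{aligned}$$

Multiplying by $2\tau_n$ and using (13), we get

$$2\tau_n\Psi(x,y_n)\le4\langle u_{n+1},y_{n+1}-x\rangle-4\delta_n\langle u_n,d_{n+1}\rangle+2\tau_nL_n\|d_n\|\|d_{n+1}\|.$$

By (2), (13), and (11) with the arithmetic-geometric mean inequality, the three terms on the right satisfy

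$$\begin{aligned}
4\langle u_{n+1},y_{n+1}-x\rangle&=2\|x_n-x\|^2-2\|x_{n+1}-x\|^2-6\|u_{n+1}\|^2,\\
-4\delta_n\langle u_n,d_{n+1}\rangle&=-8\delta_n\langle u_{n+1},d_{n+1}\rangle-4\delta_n\|d_{n+1}\|^2,\\
2\tau_nL_n\|d_n\|\|d_{n+1}\|&\le\zeta r\delta_{n-1}\|d_n\|^2+(4-r-\tfrac83\delta_n)\delta_n\|d_{n+1}\|^2 .
\end{aligned}$$

Adding these lines gives (12), because

$$6\|u_{n+1}\|^2+8\delta_n\langle u_{n+1},d_{n+1}\rangle+\tfrac83\delta_n^2\|d_{n+1}\|^2=6\big\|u_{n+1}+\tfrac23\delta_nd_{n+1}\big\|^2.\qquad\square$$

**Theorem 4.1** ([3, Section 4]). For every $\tau_0>0$, the sequence $\{x_n\}$ of Algorithm 4.1 converges to a solution of (1).

*Proof.* For every $x\in\mathcal S$, (12) shows that $W_n(x)$ is nonincreasing for $n\ge2$. So $\{x_n\}$ and $\{y_n\}$ are bounded, and by (C3) so is $\{L_n\}$. Fact 2.2(i) gives

$$\delta_n\|d_{n+1}\|^2\to0,\qquad u_{n+1}+\tfrac23\delta_nd_{n+1}\to0 .$$

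Since $\delta_n\le\rho$, the first limit implies $\delta_nd_{n+1}\to0$. The second then gives $u_n\to0$, and (13) gives $d_n\to0$.

The step sizes do not tend to zero: otherwise (10) would give $\delta_n\to\rho>1$, and the positive sequence $\{\tau_n\}$ would eventually increase.

We can therefore choose indices $n_k\to\infty$ with $\inf_k\tau_{n_k-1}>0$ and $y_{n_k}\to x^*$. Along these indices, by (13),

$$\xi_n+F(y_n)=\frac{2u_n}{\tau_{n-1}}+F(y_n)-F(y_{n-1})\to0 .$$

By Fact 2.4, $x^*\in\mathcal S$. Since $W_{n_k}(x^*)\to0$ and $W_n(x^*)$ is nonincreasing, we conclude that $x_n\to x^*$. $\square$

## 5 Conclusions and further directions

Once the averaged variable is eliminated, aPRG becomes a forward-reflected-backward iteration for the kernel $\|\cdot\|^2+\tau g$. This gives a nonnegative Lyapunov function, from which convergence and the ergodic rate follow for all $0<\tau\le1/L_F$. For the adaptive rule, one retained square forces $x_n-y_n\to0$ along the whole sequence, so it is enough to know that the step sizes do not tend to zero. We have not determined the largest admissible fixed step size. Proposition 3.1 suggests that it may exceed $1/L_F$.
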